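# Optimal Estimation of Linear and Polynomial Indices via Sum-of-Squares Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dimension reduction for regression functions $f(u_1(x),\dots,u_k(x))$ on $\mathbb R^d$, where the link $f$ is an unknown polynomial of degree $r$. For linear indices, we give a polynomial-time estimator of the central mean subspace with the minimax error $\sqrt{d/n}$, for every fixed $k$ and $r$. The covariate distribution is unknown and need not have any symmetry. For example, it may be any distribution with enough moments, perturbed by Gaussian noise. We also treat arbitrary polynomial indices of degree $q$ under Gaussian covariates. There the same method is consistent as soon as $n/d^q\to\infty$, which is necessary, whereas polynomial regression fits order $d^{qr}$ coefficients. Both results rest on a convex program that bounds $|Y|^{2/r}$ from above by a sum of squares.

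## 1. Introduction

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ be a random pair whose regression function factors as

$$g(x):=\mathbb E[Y\mid X=x]=f\big(u_1(x),\dots,u_k(x)\big).\tag{1.1}$$

The link $f$ and the indices $u_1,\dots,u_k$ are unknown, and $d$ is much larger than $k$. We take $f$ to be a polynomial of degree at most $r$, and consider two cases.

- **Linear indices.** If $u(x)=U^\top x$, then (1.1) is a multi-index model. The target is the central mean subspace (CMS) $\operatorname{col}(U)$.
- **Polynomial indices.** If the $u_i$ are polynomials of degree at most $q$, then (1.1) is a standard model of nonlinear feature learning. It includes polynomial neural networks that have a layer of width $k$, however wide the earlier layers are.

The model has order $d^q$ parameters, with $q=1$ in the linear case. The question is whether a tractable estimator can succeed with so few observations.

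Yuan, Xu, Kpotufe and Hsu [24] estimate the CMS at rate $C_d\,n^{-1/2}$ under general covariate distributions, using smoothed gradient outer products. Their estimator needs the density of $X$. For polynomial links and Gaussian $X$ their prefactor is $C_d\propto d^r$, so their bound requires about $d^{2r}$ observations. They point out that a sample size nearly linear in $d$ is attainable by the method of Chen and Meka [3], which is specific to Gaussian covariates.

We show that general designs and linear sample size can be had together. Under a weaker form of the density-ratio condition of [24], together with moment bounds, the optimal prefactor $C_d\propto\sqrt d$ is attained in polynomial time without knowing the distribution of $X$. We then show that the optimal sample size $d^q$ is attained for all polynomial indices under Gaussian covariates.

### 1.1. Prior Theoretical Works

See [1] for a survey of algorithms for multi-index models.

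**Correlational methods.** The estimator of [24] uses the responses only through averages of $Y\phi(X)$. Such methods face a barrier of order $d^{r/2}$ in the correlational statistical query model [5]. Gradient outer products of a kernel regression fit are analysed in [25].

**Methods that transform the response.** Chen and Meka [3] learn non-degenerate polynomial links from $d\,\mathrm{polylog}(d)$ noiseless Gaussian examples. Their observation that a large response forces a large projection on the index space is also our starting point. Damian, Lee and Bruna [4] determine the sample exponent for general links under Gaussian designs; it equals one for polynomials. Related results cover robust learning [10], spherically symmetric designs [17] and log-concave designs [11].

The spectral methods of [3, 4] compare conditional moments of $X$ with their Gaussian values. Under an unknown design, irrelevant directions may depend on relevant ones, and this comparison no longer identifies the CMS. For quadratic links one can instead lift to a semidefinite program, as in PhaseLift [2]. Our program uses a matrix of essentially the same size for every $r$.

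**Nonlinear indices.** Wang, Nichani and Lee [23] learn one index, from a structured subclass of degree-$q$ polynomials, with $\tilde O(d^q)$ samples. Fu, Wang, Nichani and Lee [13] learn several quadratic indices with $\tilde O(d^4)$ samples. These works and [7] analyse neural network training. They assume that the indices are approximately Gaussian, and they restrict the link. Intersections of quadratic threshold functions are studied in [12]. For arbitrary polynomial indices and links, we know of no earlier polynomial-time guarantee whose exponent in $d$ is independent of $r$.

**Table 1.** Sample sizes for small constant error, with all parameters except $d$ fixed.

| Method | Indices | Design | Samples |
|---|---|---|---|
| Smoothed gradients [24] | linear | known; bound shown is for Gaussian | $\tilde O(d^{2r})$ |
| Trimmed PCA [3] | linear | Gaussian, no noise | $\tilde O(d)$ |
| Generative leap [4] | linear | Gaussian | $O(d)$ |
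| **Theorem 3.7** | linear | **unknown**, Assumption 2 | $O(d)$ |
| Polynomial regression | any, degree $q$ | Gaussian | $O(d^{qr})$ |
| Three-layer network [23] | one, structured | Gaussian | $\tilde O(d^q)$ |
| Three-layer network [13] | structured quadratics | sphere | $\tilde O(d^4)$ |
| **Theorem 3.8** | **any**, degree $q$ | Gaussian | $O(d^q)$ |

### 1.2. Detailed Contributions

We introduce the *envelope* of $g$: a sum of squares $S$, of degree $2q$ and bounded trace, that dominates $|g|^{2/r}$ up to the noise level. An envelope can be found by convex optimization from $O(d^q)$ observations.

Envelopes are far from unique. Our main structural result is that every envelope is exhaustive: $g$ is nearly affine in whatever the envelope does not depend on (Propositions 3.4 and 3.5). The reason is that a polynomial which is not affine along a line eventually outgrows both the envelope and the noise. What remains to be estimated is then a linear model with $O(d^q)$ coefficients.

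For polynomial indices, the relevant lines do not lie in $\mathbb R^d$. We find them in a limiting Gaussian space. This step adapts the decomposition of Gaussian polynomials into nearly Gaussian pieces due to De and Servedio [9]; see also Kane [16]. A closely related description of limit laws is given by Herry, Malicet and Poly [15]. We prove the version needed here.

### 1.3. Outline of the Paper

Section 2 fixes notation. Section 3 presents the assumptions, the estimator and the results. Section 4 contains the proofs.

## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, $\Pi_W$ for the orthogonal projection onto $W$, and $\gamma=N(0,I_d)$. The norms of $L^2(P_X)$ and $L^2(\gamma)$ are $\|\cdot\|_P$ and $\|\cdot\|_\gamma$. For a polynomial $h$, let $\|h\|_*=\sup_{|x|\le1}|h(x)|$.

Let $\mathcal P_q$ be the space of polynomials of degree at most $q$ on $\mathbb R^d$, and let $D=\dim\mathcal P_q\asymp d^q$. The vector $\Phi(x)\in\mathbb R^D$ lists its orthonormal Hermite basis. For $q=1$, $\Phi(x)=(1,x)$.

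For a symmetric tensor $A$ of order $j$, put $I_j(A)=\langle A,\mathrm{He}_j(x)\rangle$. These polynomials form the $j$th Wiener chaos, and $\|I_j(A)\|_\gamma^2=j!\,|A|^2$. By Gaussian hypercontractivity, all $L^s(\gamma)$ norms with $2\le s<\infty$ are equivalent on polynomials of bounded degree, uniformly in $d$ [19, Ch. 2].

Constants $c,C$ depend only on $k,r,q$ and the parameters $\sigma,\mu,\tau$ introduced below. Constants $C_L$ may also depend on the tuning parameter $L\ge1$. **No constant depends on $d$ or $n$.** Running times count arithmetic operations, with an eigendecomposition of size $D$ counted as $O(D^3)$.

### 2.2. Central Mean Subspace

The CMS is the smallest subspace $W$ such that $g(X)$ is a function of $\Pi_WX$ [8]. For linear indices we take $U\in\mathbb R^{d\times k}$ with orthonormal columns. Under Assumption 2 below, the CMS is $\operatorname{col}(U)$. As in [24], error is measured by

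$$\mathsf d(\widehat U,U)=\min_{R\text{ orthogonal}}\|\widehat UR-U\|_{\rm op}.$$

## 3. Main Results

The first assumption is in force throughout.

**Assumption 1 (Link and Noise).** The link is a polynomial of degree at most $r$, where $r\ge2$, and $\|f\|_*\le1$. The noise $\varepsilon=Y-g(X)$ satisfies $\mathbb E\exp(\varepsilon^2/\sigma^2)\le2$.

The noise may depend on $X$. In addition, one of the next two assumptions holds.

**Assumption 2 (Linear Indices, Unknown Design).** We have $q=1$ and $u(x)=U^\top x$. Moreover:

1. $\mathbb E|\langle v,X\rangle|^{4r+4}\le\mu$ for every unit vector $v$.
2. There is a random vector $\xi$ such that, for every $\theta\in\mathbb R^d$, the law of $\xi+\theta$ has a density $\rho(\cdot\,;\theta)$ with respect to $P_X$, and
$$\mathbb E\,\rho(X;\theta)^2\le\mu\, e^{\mu|\theta|^2}.\tag{3.1}$$
3. $\mathbb E_{Z\sim N(0,I_k)}\langle\eta,\nabla f(Z)\rangle^2\ge\tau>0$ for every unit vector $\eta\in\mathbb R^k$.

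Condition 3 is the minimum signal strength used in [24]. When $\xi$ is Gaussian, $\rho$ is the density ratio of [24]. Here $\xi$ is arbitrary and appears only in the analysis. This freedom gives constants that do not grow with $d$.

**Proposition 3.1 (Examples of Designs).** *Condition (3.1) holds in each of the following cases, with $\mu$ depending only on the parameters named.*

- *(a) $X$ has a positive density $p$ and $\log p(x)+\lambda|x|^2/2$ is convex. This includes $X=X_0+hZ$, with $\lambda=h^{-2}$, where $X_0$ is arbitrary and $Z\sim\gamma$ is independent of it.*
- *(b) $X$ has independent coordinates whose log-densities are $\lambda$-Lipschitz on $\mathbb R$, such as Laplace, logistic or Student coordinates.*
- *(c) The density ratio of $N(0,h^2I_d)$ to $P_X$ has $L^5(P_X)$ norm at most $\mu_\rho$. This is the assumption of [24].*
- *(d) $P_X=\kappa P_0+(1-\kappa)P_1$ with $\kappa>0$, where $P_0$ satisfies (3.1) with constant $\mu_0$ and $P_1$ is arbitrary.*

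**Assumption 3 (Polynomial Indices, Gaussian Design).** We have $X\sim\gamma$, and $u_i\in\mathcal P_q$ with $\|u_i\|_\gamma\le1$ for all $i$.

This assumption contains no non-degeneracy condition. The indices may be far from Gaussian, and may even be algebraically dependent.

### 3.1. Sum-of-Squares Envelopes

Define

$$\mathcal S=\{\Phi^\top M\Phi:\ M\succeq0,\ \operatorname{tr}M\le4(k+1)\},\qquad \psi(y)=\min\{|y|^{2/r},L\}.$$

The extremal property of Chebyshev polynomials, applied on lines through the origin, gives $|f(z)|\le\max\{1,2|z|\}^r$. Hence

$$|g|^{2/r}\le S^\circ:=4\Big(1+\sum_i u_i^2\Big),\qquad S^\circ\in\mathcal S.\tag{3.2}$$

**Definition 3.2.** A polynomial $S\in\mathcal S$ is an *$L$-envelope* of $g$ if

$$\mathbb P\big(\psi(g(X))>S(X)+2t^{2/r}\big)\le5e^{-t^2/\sigma^2}\quad\text{for all }t>0.\tag{3.3}$$

We extract features from an envelope through its gradient outer products of orders $1,\dots,q$.

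**Definition 3.3.** For a polynomial $S$ and $1\le j\le q$, let

$$\Gamma_j(S)=\mathbb E_\gamma[\nabla^jS\otimes\nabla^jS],$$

viewed as an operator on symmetric tensors of order $j$. The *$L$-features* of $S$ are the polynomials $I_j(v)/\sqrt{j!}$, where $v$ runs through orthonormal eigenvectors of $\Gamma_j(S)$ with eigenvalue at least $L^{-2}$. For a finite family of polynomials, use the sum of their operators $\Gamma_j$.

With $w=(w_1,\dots,w_K)$ denoting the $L$-features of $S$, set

$$\mathcal R_L(S)=\Big\{\sum_{|\alpha|\le qr}w^\alpha\,\langle b_\alpha,\Phi\rangle:\ \sum_\alpha|b_\alpha|^2\le L^2\Big\}.$$

Here $|\alpha|$ is the total degree of the monomial $w^\alpha$.

The operators $\Gamma_j(S)$ are computed from the coefficients of $S$, so they do not involve $P_X$. For $S\in\mathcal S$, hypercontractivity gives $\|S\|_\gamma\le C$. Thus $\operatorname{tr}\Gamma_j(S)\le C$ and $K\le CL^2$. The class $\mathcal R_L(S)$ therefore has at most $CL^{2qr}D$ coefficients.

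#### 3.1.1. Exhaustiveness of Envelopes

**Proposition 3.4 (Linear Indices).** *Under Assumptions 1 and 2, if $L\ge C$, every $L$-envelope $S$ satisfies*

$$\inf_{h\in\mathcal R_L(S)}\|h-g\|_P\le CL^{-1/2}.$$

**Proposition 3.5 (Polynomial Indices).** *There is a function $\omega$, depending only on $k,r,q,\sigma$, with $\omega(L)\to0$ as $L\to\infty$, such that under Assumptions 1 and 3 every $L$-envelope $S$ satisfies*

$$\inf_{h\in\mathcal R_L(S)}\|h-g\|_P\le\omega(L).$$

### 3.2. Estimation of the Indices

Split an i.i.d. sample of size $n\ge4$ into four batches of size $n'=\lfloor n/4\rfloor$. Below, SGD means one pass of projected stochastic gradient descent on the squared loss.

**Algorithm 1 (Envelope Regression).** The inputs are $k,r,q,\sigma,L$ and the sample.

1. On the first batch, find $\widehat S\in\mathcal S$ that minimizes, to within $1/3$, the average of $\ell(S(X),Y)$, where
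$$\ell(s,y)=\exp\big((\psi(y)-s)_+^r/\sigma^2\big).$$
This is a convex problem in the matrix $M$.
2. Compute the $L$-features of $\widehat S$.
3. On the second batch, run SGD over the coefficient ball of $\mathcal R_L(\widehat S)$, starting at zero with step size $(Dn')^{-1/2}$. Return the function $\widehat h$ given by the average iterate.

**Proposition 3.6.** *Under Assumption 1 and either Assumption 2 or 3, with probability at least $1-e^{CL^r}\sqrt{D/n}$, the polynomial $\widehat S$ is an $L$-envelope and*

$$\|\widehat h-g\|_P^2\le\inf_{h\in\mathcal R_L(\widehat S)}\|h-g\|_P^2+1/L.$$

*The expected running time is at most $e^{CL^r}(nD^4+D^5)$.*

For linear indices, two more steps give the parametric rate.

**Algorithm 2 (Estimation of the CMS).** Run Algorithm 1, and continue as follows.

4. Let $W\subset\mathbb R^d$ be spanned by the directions of the features and the linear parts of the fitted $b_\alpha$. Enlarge it to dimension $k$ if necessary. Form a $1/L$-net of the pairs $(f',U')$ with $\deg f'\le r$, $\|f'\|_*\le1$, and $U'$ an orthonormal $k$-frame in $W$. Choose the pair $(f_0,U_0)$ with least squared loss on the third batch.
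5. Put $g_\beta(x)=a((U_0+B)^\top x)$ for $\beta=(a,B)$. Here $a$ is a polynomial of degree at most $r$, identified with its coefficient vector, and $B\in\mathbb R^{d\times k}$ satisfies $U_0^\top B=0$. On the fourth batch, run SGD in the ball of radius $L^{-1/4}$ around $(f_0,0)$, with $i$th step size $L/i$. From the last iterate $\widehat\beta$, return $\widehat g=g_{\widehat\beta}$ and an orthonormal basis $\widehat U$ of $\operatorname{col}(U_0+\widehat B)$.

Since $\dim W\le C_L$, the net in step 4 has at most $C_L$ points.

### 3.3. Upper-bound on Estimation Error

**Theorem 3.7 (Main Result: Linear Indices).** *Suppose Assumptions 1 and 2 hold. There is $L_0=L_0(k,r,\sigma,\mu,\tau)$ such that, for all $L\ge L_0$, $d\ge k$ and $n\ge4$, Algorithm 2 satisfies*

$$\mathbb E\,\mathsf d(\widehat U,U)+\mathbb E\|\widehat g-g\|_P\le C_L\sqrt{\frac dn}.$$

*Its expected running time is at most $C_L(nd^4+d^5)$.*

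**Theorem 3.8 (Main Result: Polynomial Indices).** *Suppose Assumptions 1 and 3 hold, and let $\epsilon>0$. There is $L_0=L_0(k,r,q,\sigma,\epsilon)$ such that, for all $L\ge L_0$, $d\ge1$ and $n\ge4$, Algorithm 1 satisfies*

$$\mathbb P\big(\|\widehat h-g\|_P>\epsilon\big)\le e^{CL^r}\sqrt{\frac{d^q}{n}}.$$

*In particular, the choice $L=\log\log(e^e+n/D)$ gives an estimator that is consistent, uniformly over the model, whenever $n/d^q\to\infty$. Its expected running time is $C(nd^q)^{O(1)}$, with an absolute exponent.*

The output $\widehat h$ is a polynomial in $C_L$ indices of degree at most $q$. Their number can be reduced to $k$.

**Corollary 3.9 (Reduction to $k$ Indices).** *Suppose Assumptions 1 and 3 hold, and let $\epsilon,\delta>0$. There are $C'=C'(k,r,q,\sigma,\epsilon,\delta)$ and an algorithm that uses $C'd^q$ observations and expected time $C'd^{O(q)}$, with the following guarantee. It returns $\widehat u_1,\dots,\widehat u_k\in\mathcal P_q$ and a polynomial $\widehat f$ of degree at most $r$ such that $\|\widehat f\circ\widehat u-g\|_P\le\epsilon$ with probability at least $1-\delta$.*

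### 3.4. Bound Optimality

**Proposition 3.10.** *Let $X\sim\gamma$, let $\varepsilon\sim N(0,\sigma^2/4)$ be independent of $X$, and let $d\ge C$.*

- *(a) Fix a link satisfying Assumptions 1 and 2. For every estimator there is a $U$ for which $\mathsf d(\widehat U,U)\ge c\min\{1,\sqrt{d/n}\}$ with probability at least $c$.*
- *(b) For every estimator there is a model satisfying Assumptions 1 and 3 for which $\|\widehat g-g\|_P\ge c\min\{1,\sqrt{d^q/n}\}$ with probability at least $c$.*

Thus the rate in Theorem 3.7 and the consistency threshold in Theorem 3.8 are optimal among all estimators. The correlational barrier of [5] does not apply, because step 1 is nonlinear in $Y$.

**Remark 3.11 (Role of the Assumptions).** Some restriction on the link is needed for statistical query algorithms. Even under a Gaussian design, smooth single-index links can force an arbitrarily large power of $d$ [6]. Moment bounds on the design are not sufficient either. On the Boolean cube, links proportional to $z_1\cdots z_k$ encode sparse parity with noise, whose statistical query complexity is $d^{\Omega(k)}$ [26].

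**Remark 3.12 (Constants in Rate).** The results are optimal in $d$, but the constants are large. In Theorem 3.7, our bound on $C_L$ is exponential in a power of $L$. In Theorem 3.8, $L_0$ comes from a compactness argument, so we obtain no explicit rate in $\epsilon$. A parametric rate for $q\ge2$, and an extension of that case to unknown designs, remain open.

## 4. Analysis

We use the following observation twice. A product of $m$ linear forms in $w$, each with a coefficient vector of norm at most one, has monomial coefficients of Euclidean norm at most $\sqrt{m!}$. Indeed, each monomial collects at most $m!$ entries of the tensor product of the vectors. This bound does not depend on the number of features.

### 4.1. Proof of Proposition 3.1 (Examples of Designs)

(a) Take $\xi=X$. Midpoint convexity gives $p(x-\theta)^2\le e^{\lambda|\theta|^2}p(x)p(x-2\theta)$. Divide by $p(x)$ and integrate. If $X=X_0+hZ$, then $p(x)e^{|x|^2/(2h^2)}$ is a mixture of exponentials of linear functions, so it is log-convex.

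(b) Take $\xi=X$. The ratio is a product of independent factors $\rho_i$ of mean one, with values in $[e^{-s},e^s]$ for $s=\lambda|\theta_i|$. Since $(\rho_i-e^{-s})(e^s-\rho_i)\ge0$, we get $\mathbb E\rho_i^2\le2\cosh s-1\le e^{s^2}$.

(c) Take $\xi\sim N(0,h^2I_d)$, with density $\varphi_h$. By Cauchy–Schwarz,

$$\mathbb E\rho(X;\theta)^2=\mathbb E\Big[\rho(\xi;0)\frac{\varphi_h(\xi-\theta)^2}{\varphi_h(\xi)^2}\Big]\le\big(\mathbb E\rho(X;0)^3\big)^{1/2}e^{3|\theta|^2/h^2}\le\mu_\rho^{3/2}e^{3|\theta|^2/h^2}.$$

(d) Keep the vector $\xi$ of $P_0$. Since $P_X\ge\kappa P_0$, the left side of (3.1) grows by a factor of at most $1/\kappa$. ∎

### 4.2. Proof of Proposition 3.6 (Envelope Regression)

**Uniform convergence.** For $s\ge0$, the loss $\ell(s,y)$ is bounded by $\Lambda:=e^{CL^r}$ and is $\Lambda$-Lipschitz in $s$. It is constant for $s\ge L$. Hence, for all $\chi\ge0$,

$$|\ell(\chi s,y)-\ell(s,y)|\le\Lambda L|\chi-1|.$$

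Given $S=\Phi^\top M\Phi$, draw independent $\zeta_1,\dots,\zeta_m\sim N(0,M)$ and set $S_\zeta=m^{-1}\sum_j\langle\zeta_j,\Phi\rangle^2$. For each $x$, the variable $S_\zeta(x)$ has the law of $S(x)\chi_m^2/m$. With $m=\lceil288\Lambda^2L^2\rceil$, this gives

$$\big|\ell(S(x),y)-\mathbb E_\zeta\,\ell(S_\zeta(x),y)\big|\le1/12\quad\text{for all }x,y.\tag{4.1}$$

The nontrivial superlevel sets of $\ell(S_\zeta(x),y)$ have the form $\{S_\zeta(x)+s<\psi(y)\}$. Each is given by one quadratic inequality in the $mD+1$ parameters $(\zeta,s)$. These sets therefore form a class of VC dimension $O(mD)$ [14].

For a class of VC dimension $v$, the expected uniform deviation of empirical frequencies is $O(\sqrt{v/n'})$ [22, Theorem 8.3.23]. Integrating over levels, the expected uniform deviation of the losses $\ell(S_\zeta(X),Y)$ is at most $C\Lambda\sqrt{mD/n}$. By Markov's inequality, this deviation is at most $1/6$ except with probability $e^{CL^r}\sqrt{D/n}$. On that event, (4.1) shows that empirical and expected losses differ by at most $1/3$ throughout $\mathcal S$.

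**The envelope property.** The function $\psi$ is even and subadditive. So (3.2) gives $\psi(Y)-S^\circ(X)\le|\varepsilon|^{2/r}$, and hence $\mathbb E\,\ell(S^\circ(X),Y)\le2$. On the event above, it follows that $\mathbb E\,\ell(\widehat S(X),Y)\le3$ for a fresh pair $(X,Y)$.

Also $\psi(g(X))\le\psi(Y)+|\varepsilon|^{2/r}$. The probability in (3.3) is thus at most

$$\mathbb P\big(\psi(Y)-\widehat S(X)>t^{2/r}\big)+\mathbb P(|\varepsilon|>t)\le5e^{-t^2/\sigma^2}.$$

**The regression.** Condition on the first batch. Let $N\le CL^{2qr}$ be the number of multi-indices $\alpha$. Hölder's inequality, with Assumption 2(1) or hypercontractivity, gives

$$\|w^\alpha\langle b,\Phi\rangle\|_{L^4(P_X)}\le C|b|.$$

By Cauchy–Schwarz, the stochastic gradients in step 3 have second moment at most $G^2=CN^2L^2D$.

For a convex loss on a ball of radius $L$, averaged SGD started at the center with step $\eta$ has expected excess loss at most $L^2/(2\eta n')+\eta G^2/2$ [18]. Here this is at most $CL^C\sqrt{D/n}$. The excess loss is nonnegative, so Markov's inequality at level $1/L$ gives the claimed bound.

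**Running time.** In Frobenius norm, the feasible set in step 1 has diameter at most $C$. The objective has Lipschitz constant at most $\Lambda n'^{-1}\sum_i|\Phi(X_i)|^2$, whose second moment is at most $C\Lambda^2D^2$. Projected subgradient descent therefore needs at most $C\Lambda^2D^2$ iterations in expectation. Each costs $O(nD^2+D^3)$. Steps 2 and 3 cost less. ∎

### 4.3. Proof of Proposition 3.4 (Exhaustiveness for Linear Indices)

Write $S(x)=m_0+2\langle m_1,x\rangle+x^\top M_0x$. Then $\Gamma_1(S)=4(m_1m_1^\top+M_0^2)$. Let $V$ be the span of the retained eigenvectors. Every unit vector $v\perp V$ satisfies $v^\top M_0v\le1/L$. We first show that

$$\|\partial_v^2g\|_*\le CL^{-1/2}\quad\text{for every unit }v\perp V.\tag{4.2}$$

Put $T=\sqrt L$ and consider the finite set of shifts

$$\Theta=\big\{Uz+jTv:\ z\in\{0,\dots,r\}^k,\ j\in\{0,\dots,r\}\big\}.$$

Each $\theta\in\Theta$ has $|\theta|\le CT$ and $\theta^\top M_0\theta\le C$. Let $\mathcal B_t=\{x:\psi(g(x))>S(x)+2t^{2/r}\}$. By Cauchy–Schwarz, (3.1) and (3.3),

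$$\mathbb P(\xi+\theta\in\mathcal B_t)\le\big(5\mu\,e^{\mu|\theta|^2-t^2/\sigma^2}\big)^{1/2}.$$

Take $t=C_0T$, with the constant $C_0$ so large that these probabilities sum to at most $1/2$ over $\Theta$.

Cauchy–Schwarz with $\theta=0$ shows that unit linear forms of $\xi$ have bounded moments up to order $2r+2$. In particular, $\mathbb E[S(\xi)+|U^\top\xi|^2]\le C$. By Markov's inequality, there is a point $x_0$ with

$$S(x_0)+|U^\top x_0|^2\le C\qquad\text{and}\qquad x_0+\theta\notin\mathcal B_t\quad\text{for all }\theta\in\Theta.$$

At the shifted points, $S(x_0+\theta)\le2S(x_0)+2\theta^\top M_0\theta\le C$. Therefore $\psi(g(x_0+\theta))\le CT^{2/r}$. This is less than $L$ once $L\ge C$, so the truncation in $\psi$ is inactive and $|g(x_0+\theta)|\le CT$.

For fixed $z$, the polynomial $s\mapsto g(x_0+Uz+sTv)$ is thus bounded by $CT$ at $s=0,\dots,r$. By Lagrange interpolation, its second derivative at zero is bounded by $CT$. That is,

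$$|\partial_v^2g(x_0+Uz)|\le C/T.$$

Now $\partial_v^2g$ is a polynomial in $U^\top x$, and we have bounded it on the grid $U^\top x_0+\{0,\dots,r\}^k$. Since $|U^\top x_0|\le C$, interpolation on this grid proves (4.2).

Next define

$$h(x)=g(\Pi_Vx)+\langle\nabla g(\Pi_Vx),\,x-\Pi_Vx\rangle.$$

Expanding $f$ and $\nabla f$ into monomials, and using the observation at the start of Section 4, shows that $h\in\mathcal R_L(S)$ for $L\ge C$.

Let $V'=(I-\Pi_V)\operatorname{col}(U)$. This space is orthogonal to $V$, has dimension at most $k$, and satisfies $U^\top x=U^\top(\Pi_Vx+\Pi_{V'}x)$. Taylor's formula in the direction of $\Pi_{V'}x$, together with (4.2), gives

$$|g(x)-h(x)|\le CL^{-1/2}\big(1+|U^\top\Pi_Vx|+|\Pi_{V'}x|\big)^r.$$

The right side involves at most $2k$ linear forms of norm at most one. Its $L^2(P_X)$ norm is therefore at most $CL^{-1/2}$, whatever the dimension of $V$. ∎

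### 4.4. Proof of Theorem 3.7 (Linear Indices)

**Lemma 4.1.** *Let Assumptions 1 and 2 hold, and let $h$ be a polynomial of degree at most $r+1$ that depends only on $\Pi_Wx$.*

- *(i) If $\dim W\le2k$, then $c\|h\|_*\le\|h\|_P\le C\|h\|_*$.*
- *(ii) For $W$ of any dimension, $\|(I-\Pi_W)U\|_{\rm op}\le C\|h-g\|_P$.*

*Proof.* Define the smoothed polynomial $\bar h(\theta)=\mathbb E\,h(\xi+\theta)$. By (3.1) and Cauchy–Schwarz,

$$\|\bar h\|_*\le C\|h\|_P.\tag{4.3}$$

Suppose $\dim W\le2k$. On polynomials of $\Pi_Wx$ of degree at most $r+1$, the map $h\mapsto\bar h$ is the identity plus an operator that lowers the degree. That operator is nilpotent, and it is bounded by the moment bounds on $\xi$. The inverse map is then a finite Neumann series, so $\|h\|_*\le C\|\bar h\|_*$. With (4.3), this gives the lower bound in (i). The upper bound follows from Assumption 2(1).

For (ii), note that every polynomial $h'$ of degree at most $r+1$ satisfies

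$$\|\partial_vh'\|_*\le C\|h'\|_*\quad\text{for unit }v.\tag{4.4}$$

To see this at a point $x$, restrict $h'$ to the span of $x$ and $v$.

Let $v\perp W$ be a unit vector, so that $\partial_v\bar h=0$. Smoothing commutes with differentiation, and $\partial_vg$ depends only on $U^\top x$. Assumption 2(3), (4.4) and (4.3) give

$$c|U^\top v|\le\|\partial_vg\|_*\le C\|\partial_v\bar g\|_*=C\|\partial_v(\bar g-\bar h)\|_*\le C\|g-h\|_P.\qquad∎$$

We now prove the theorem. Throughout, $L$ is larger than a sufficiently large constant.

**Step 4.** By Propositions 3.4 and 3.6, $\|\widehat h-g\|_P\le CL^{-1/2}$ except with probability $C_L\sqrt{d/n}$. The function $\widehat h$ depends only on $\Pi_Wx$. By Lemma 4.1(ii), the orthonormal frame $\Pi_WU(U^\top\Pi_WU)^{-1/2}$ is within $CL^{-1/2}$ of $U$. Hence some pair in the net has $L^2(P_X)$ error at most $CL^{-1/2}$.

The squared loss of each pair has variance at most $C$. By Chebyshev's inequality and a union bound, all empirical losses are within $1/L$ of their means, except with probability $C_L/n$. Using Lemma 4.1(ii) again, we obtain an event of probability at least $1-C_L\sqrt{d/n}$ on which

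$$\|f_0(U_0^\top\cdot)-g\|_P+\|(I-U_0U_0^\top)U\|_{\rm op}\le CL^{-1/2}.\tag{4.5}$$

Condition on the first three batches, and assume (4.5).

**The true parameter lies in the ball.** The matrix $R=U_0^\top U$ has singular values in $[1/2,1]$. Set

$$B^*=UR^{-1}-U_0,\qquad a^*(z)=f(R^\top z),\qquad\beta^*=(a^*,B^*).$$

Then $U_0^\top B^*=0$ and $g_{\beta^*}=g$. By (4.5), $|B^*|\le CL^{-1/2}$. By (4.5) and Lemma 4.1(i), also $\|a^*-f_0\|_*\le CL^{-1/2}$. So $\beta^*$ and $\beta'=(a^*,0)$ both lie in the ball of step 5.

**Curvature.** On this ball, the map $\beta\mapsto g_\beta\in L^2(P_X)$ has first and second derivatives of norm at most $C$. Indeed, each such derivative in unit directions is a polynomial with bounded coefficients in at most $3k$ bounded linear forms.

The derivative at $\beta'$ in the direction $\Delta=(\Delta_a,\Delta_B)$ is

$$h_\Delta(x)=\Delta_a(U_0^\top x)+\langle\nabla a^*(U_0^\top x),\Delta_B^\top x\rangle.$$

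Restricting to $\operatorname{col}(U_0)$ gives $\|h_\Delta\|_*\ge\|\Delta_a\|_*$. If $\Delta_B\neq0$, let $v\perp\operatorname{col}(U_0)$ be its top left singular vector. Then (4.4) and Assumption 2(3) give

$$C\|h_\Delta\|_*\ge\|\partial_vh_\Delta\|_*\ge c\|\Delta_B\|_{\rm op}.$$

Hence $\|h_\Delta\|_P\ge c|\Delta|$ by Lemma 4.1(i).

Take $\Delta=\beta-\beta^*$ for $\beta$ in the ball. Both $g_\beta-g$ and the derivative of $g_\beta$ along $\Delta$ are within $CL^{-1/4}|\Delta|$ of $h_\Delta$ in $L^2(P_X)$. The risk $\mathcal L(\beta)=\mathbb E(Y-g_\beta(X))^2$ therefore satisfies

$$\langle\nabla\mathcal L(\beta),\beta-\beta^*\rangle\ge(c-CL^{-1/4})|\beta-\beta^*|^2\ge|\beta-\beta^*|^2/L.$$

**Step 5.** By Hölder's inequality, the stochastic gradients have second moment at most $G^2=Cd$. Projection onto the ball does not increase the distance to $\beta^*$. So $e_i=\mathbb E|\beta_i-\beta^*|^2$ obeys

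$$e_{i+1}\le(1-2/i)\,e_i+L^2G^2/i^2.$$

By induction, $e_{i+1}\le L^2G^2/i$. Thus $\mathbb E|\widehat\beta-\beta^*|\le C_L\sqrt{d/n}$.

Every matrix $U_0+B$ has singular values at least one. It follows that both errors in the theorem are at most $C|\widehat\beta-\beta^*|$. When (4.5) fails, both errors are still at most $C$. Taking expectations proves the bound. Steps 4 and 5 fit within the stated running time. ∎

### 4.5. Limits of Gaussian Polynomials

Fix a sequence of dimensions $d_\nu$ and a free ultrafilter on the integers $\nu$. All limits in $\nu$ are taken along this ultrafilter.

Consider sequences $F=(F_\nu)$ of polynomials on $\mathbb R^{d_\nu}$ with bounded degree and bounded Gaussian norm. Put $\langle F,F'\rangle=\lim\mathbb E_\gamma[F_\nu F'_\nu]$, identify sequences at distance zero, and call the resulting space $\mathcal A$.

It is the orthogonal sum of Hilbert spaces $\mathcal A_j$, where $\mathcal A_j$ is the ultraproduct of the $j$th chaoses. Write $\mathcal A_{\le j}$ for the sum of $\mathcal A_0,\dots,\mathcal A_j$. By hypercontractivity, $\mathcal A$ is an algebra, and multiplication is continuous on each $\mathcal A_{\le j}$.

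For $j\ge1$, let $\mathcal G_j$ consist of the elements of $\mathcal A_j$ that are orthogonal to every product $FF'$ with $F\in\mathcal A_i$, $F'\in\mathcal A_{j-i}$ and $0<i<j$. Let $(G_l)$ be a union of orthonormal bases of the spaces $\mathcal G_j$. The family may be uncountable. Write $\deg l=j$ when $G_l\in\mathcal G_j$. For a finitely supported multi-index $\alpha$, set

$$H_\alpha=\prod_l\mathrm{He}_{\alpha_l}(G_l),\qquad \operatorname{wt}\alpha=\sum_l\alpha_l\deg l.$$

**Lemma 4.2.** *The $H_\alpha$ of weight $j$ form an orthogonal basis of $\mathcal A_j$. Let $Z=(Z_l)$ be independent standard normal variables. The substitution $G_l\mapsto Z_l$ extends to a multiplicative linear isometry $F\mapsto\widetilde F(Z)$ from $\mathcal A$ into $L^2$. For finitely many elements of $\mathcal A$, the joint law of their representatives converges to the joint law of their images.*

*Proof.* We use the following form of the fourth moment theorem [19, Theorems 5.2.7 and 6.2.3; 20]. Suppose that the components of a sequence of random vectors have the form $I_j(A_\nu)$, with fixed orders, and that the covariance matrices converge. Suppose also that $|\mathbf A_\nu\mathbf A_\nu^\top|\to0$ for every flattening $\mathbf A_\nu$ of each tensor into two nonempty groups of indices. Then the vectors converge in law to a centered Gaussian vector. By passing to subsequences, the same implication holds along an ultrafilter.

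The product formula for Hermite polynomials gives

$$\mathbb E_\gamma[I_j(A)I_i(B)I_{j-i}(B')]=j!\,\langle A,B\otimes B'\rangle.\tag{4.6}$$

Let $(I_j(A_\nu))\in\mathcal G_j$. In (4.6), take $B,B'$ to be top singular vectors of a flattening. These can be chosen to be symmetric tensors. The definition of $\mathcal G_j$ then gives $\|\mathbf A_\nu\|_{\rm op}\to0$. Hence

$$|\mathbf A_\nu\mathbf A_\nu^\top|\le\|\mathbf A_\nu\|_{\rm op}|\mathbf A_\nu|\to0.$$

So every finite subfamily of the $G_l$ converges in law to independent standard normals. Mixed moments converge too, by hypercontractivity. Therefore the $H_\alpha$ are orthogonal, and the substitution is an isometry on polynomials in the $G_l$.

We show by induction that the $H_\alpha$ of weight at most $j$ have closed span $\mathcal A_{\le j}$. The case $j=0$ is clear. By the induction hypothesis and continuity of multiplication, this closed span contains $\mathcal A_{\le j-1}$ and all the products in the definition of $\mathcal G_j$. An element of $\mathcal A_{\le j}$ orthogonal to the span therefore lies in $\mathcal G_j$. The span also contains $\mathcal G_j$, so that element is zero.

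This proves the claim about bases. The other claims extend from polynomials in the $G_l$ to $\mathcal A$ by $L^2$ approximation at bounded degree. ∎

The next lemma relates these Gaussian coordinates to the computed features. Let $\mathcal T$ be a finite family of elements of $\mathcal A$, with fixed representatives, and let $L_\nu\to\infty$.

For $1\le j\le q$, let $\mathcal W_j\subset\mathcal A_j$ be the closed subspace represented by linear combinations of the degree-$j$ $L_\nu$-features of the family $\mathcal T_\nu$. Let $\mathcal F_m$ be the closed span of all products of elements of $\mathcal W_1,\dots,\mathcal W_q$ whose degrees sum to at most $m$, including the empty product. Then $\mathcal F_m\mathcal F_{m'}\subset\mathcal F_{m+m'}$.

**Lemma 4.3.** *The family $(G_l)$ can be chosen, and divided into visible and hidden coordinates, so that:*

- *(i) the expansion of each $S\in\mathcal T$ in the $H_\alpha$ involves only visible coordinates;*
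- *(ii) if $\alpha$ involves only visible coordinates of degree at most $q$, then $H_\alpha\in\mathcal F_{\operatorname{wt}\alpha}$.*

*Proof.* Write $S^{(i)}$ for the component of $S$ in $\mathcal A_i$. For $S\in\mathcal T$, $m\ge0$, $F\in\mathcal A_m$ and $j\ge1$, define $K_j(S,F)\in\mathcal A_j$ by

$$\langle K_j(S,F),F'\rangle=\langle S^{(m+j)},FF'\rangle\quad\text{for all }F'\in\mathcal A_j.$$

Let $\mathcal V_j$ be the closed span of all the $K_j(S,F)$.

We first claim that $\mathcal V_j\subset\mathcal W_j$ for $j\le q$. Write $S_\nu=\sum_iI_i(A_i)$, and flatten $A_{m+j}$ into a matrix $\mathbf A_{m+j}$ with $j$ row indices. Orthogonality of the chaoses gives

$$\Gamma_j(S_\nu)=\sum_{m\ge0}\frac{((m+j)!)^2}{m!}\,\mathbf A_{m+j}\mathbf A_{m+j}^\top.$$

If a tensor $B$ is orthogonal to the retained eigenvectors, then $|\mathbf A_{m+j}^\top B|\le|B|/L_\nu$. By (4.6), $K_j(S,F)$ is orthogonal to $\mathcal A_j\ominus\mathcal W_j$. This proves the claim.

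In each $\mathcal G_j$, choose an orthonormal basis of the closure of $\Pi_{\mathcal G_j}\mathcal V_j$, and call its elements visible. Complete it to a basis of $\mathcal G_j$, and call the added elements hidden. A hidden coordinate of degree $j$ is orthogonal to $\mathcal V_j$.

The difference $H_\alpha H_{\alpha'}-H_{\alpha+\alpha'}$ has weight less than $\operatorname{wt}(\alpha+\alpha')$. Hence, when $\operatorname{wt}\alpha=j$,

$$\langle K_j(S,H_{\alpha'}),H_\alpha\rangle=\langle S,H_{\alpha+\alpha'}\rangle.\tag{4.7}$$

If $H_\alpha$ is a single hidden coordinate, the left side vanishes. This proves (i). Reading (4.7) from right to left, (i) now shows that every element of $\mathcal V_j$ involves only visible coordinates.

For (ii), it suffices to show that visible coordinates of degree $j\le q$ lie in $\mathcal F_j$. We use induction on $j$. Let $F\in\mathcal V_j\subset\mathcal W_j\subset\mathcal F_j$. The difference $F-\Pi_{\mathcal G_j}F$ is a series in visible $H_\alpha$ with weight $j$ and $|\alpha|\ge2$. These involve only coordinates of degree less than $j$, so they lie in $\mathcal F_j$ by induction. For $j=1$ there are no such terms. Thus $\Pi_{\mathcal G_j}F\in\mathcal F_j$, and taking closures completes the proof. ∎

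### 4.6. Proofs of Proposition 3.5 and Theorem 3.8 (Polynomial Indices)

Suppose Proposition 3.5 fails. Then there are $\epsilon>0$, numbers $L_\nu\to\infty$, functions $g_\nu=f_\nu\circ u_\nu$ and $L_\nu$-envelopes $S_\nu$ such that

$$\inf_{h\in\mathcal R_{L_\nu}(S_\nu)}\|h-g_\nu\|_\gamma\ge\epsilon\quad\text{for all }\nu.\tag{4.8}$$

These sequences define $u_1,\dots,u_k\in\mathcal A_{\le q}$, $S\in\mathcal A_{\le2q}$, and $g=f(u)\in\mathcal A_{\le qr}$, where $f=\lim f_\nu$. Apply Lemma 4.3 with $\mathcal T=\{S\}$. By Lemma 4.2, the $u_i$ involve only coordinates of degree at most $q$. The same is therefore true of $g$.

**The envelope passes to the limit.** For any fixed $L'$, inequality (3.3) for $S_\nu$ implies the same inequality with truncation level $L'$, once $L_\nu\ge L'$. The event in question is an open condition on the pair of values $(g_\nu,S_\nu)$. Apply the portmanteau theorem, and then let $L'\to\infty$. This gives, for all $t>0$,

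$$\mathbb P(Z\in\mathcal B_t)\le5e^{-t^2/\sigma^2},\qquad \mathcal B_t=\{|\widetilde g|^{2/r}>\widetilde S+2t^{2/r}\}.$$

**The limit of $g$ is affine in the hidden coordinates.** Let $v$ be a unit vector supported on at most two hidden coordinates. Choose versions of $\widetilde g$ and $\widetilde S$ that are, respectively, polynomial and constant in these coordinates. By Cauchy–Schwarz,

$$\mathbb P(Z+sv\in\mathcal B_t)\le\big(5e^{s^2-t^2/\sigma^2}\big)^{1/2}.$$

Take $t=2\sigma qrT$ and $s=0,T,\dots,qrT$. With probability tending to one as $T\to\infty$, none of these shifted points lies in $\mathcal B_t$. On that event,

$$|\widetilde g(Z+jTv)|\le C\big(|\widetilde S(Z)|^{r/2}+T\big),\qquad j=0,\dots,qr.$$

Lagrange interpolation gives

$$T^2|\partial_v^2\widetilde g(Z)|\le C\big(|\widetilde S(Z)|^{r/2}+T\big).$$

Letting $T\to\infty$ shows that $\partial_v^2\widetilde g=0$ almost surely. By polarization, $\partial_l\partial_{l'}\widetilde g=0$ for all hidden $l,l'$. So every $H_\alpha$ in the expansion of $g$ contains at most one hidden coordinate, and only to the first power.

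**Return to finite dimension.** Each such $H_\alpha$ is a product of two factors. The first involves only visible coordinates of degree at most $q$, so it lies in $\mathcal F_{qr}$ by Lemma 4.3(ii). The second is either $1$ or a hidden coordinate of degree at most $q$, so it lies in $\mathcal A_{\le q}$.

Consequently, $g$ is within $\epsilon/2$ of a finite sum

$$h=\sum_sF_s\prod_{i=1}^{m_s}w_{s,i},\qquad F_s\in\mathcal A_{\le q},\quad w_{s,i}\in\mathcal W_1\cup\dots\cup\mathcal W_q,\quad m_s\le qr.$$

Choose bounded representatives of these finitely many elements, those of the $w_{s,i}$ in the span of the features. The features are orthonormal in $L^2(\gamma)$. By the observation at the start of Section 4, the coefficient vectors $(b_\alpha)$ of the resulting $h_\nu$ have norm bounded in $\nu$.

Since $L_\nu\to\infty$, we have $h_\nu\in\mathcal R_{L_\nu}(S_\nu)$ for large $\nu$. But $\lim\|h_\nu-g_\nu\|_\gamma\le\epsilon/2$, which contradicts (4.8). This proves Proposition 3.5.

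For Theorem 3.8, choose $L_0$ so that $\omega(L)^2+1/L\le\epsilon^2$ for all $L\ge L_0$, and apply Proposition 3.6. With $L=\log\log(e^e+n/D)$, we have $L\to\infty$ and $e^{CL^r}=(n/D)^{o(1)}$ as $n/D\to\infty$. This gives consistency and the running time. ∎

### 4.7. Proof of Corollary 3.9 (Reduction to $k$ Indices)

Fix $L$ as in Theorem 3.8, and suppose $\|\widehat h-g\|_\gamma\le\epsilon$. Let $\mathcal T$ consist of the features $w_i$ and the fitted polynomials $\langle b_\alpha,\Phi\rangle$. After padding with zeros, $\mathcal T$ has a fixed number $C_L$ of elements, each of norm at most $L$, and $\widehat h$ is a fixed polynomial in them.

Compute the $L'$-features of $\mathcal T$. Let $W\subset\mathcal P_q$ be the span of their products of total degree at most $q$, including the constant. The dimension of $W$ is bounded independently of $d$. We claim that, for $L'$ large enough independently of $d$, some $u'\in W^k$ satisfies

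$$\sum_i\|u_i'\|_\gamma^2\le4k,\qquad\|f\circ u'-g\|_\gamma\le4\epsilon.\tag{4.9}$$

If not, take counterexamples with $L'_\nu\to\infty$ and apply Lemma 4.3 to $\mathcal T$. Write $Z=(Z_{\rm vis},Z_{\rm hid})$. The limit of $\widehat h$ depends only on $Z_{\rm vis}$. So, for an independent copy $Z'_{\rm hid}$, the triangle inequality gives

$$\mathbb E\big(f(\widetilde u(Z_{\rm vis},Z'_{\rm hid}))-\widetilde g(Z)\big)^2\le4\epsilon^2.$$

Also $\mathbb E|\widetilde u(Z_{\rm vis},Z'_{\rm hid})|^2\le k$. By Markov's inequality, we can fix a value of $Z'_{\rm hid}$ for which the two conditional expectations are at most $12\epsilon^2$ and $3k$.

The resulting $k$ functions of $Z_{\rm vis}$ correspond to series in visible $H_\alpha$ of weight at most $q$. By Lemma 4.3(ii), they lie in $\mathcal F_q$. Approximating them by sequences in $W_\nu$ gives (4.9) for some $\nu$, a contradiction.

Now take a fine net of the pairs $(f',u')$ with $\deg f'\le r$, $\|f'\|_*\le1$, $u'\in W^k$ and $\sum_i\|u_i'\|_\gamma^2\le4k$. By hypercontractivity, the map $(f',u')\mapsto f'\circ u'$ is Lipschitz into $L^2(\gamma)$ on this set, and the squared losses have bounded variance. The size of the net can therefore be bounded independently of $d$.

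Select the pair with least squared loss on the third batch. By Theorem 3.8, Chebyshev's inequality and a union bound, its error is at most $5\epsilon$ with probability at least $1-\delta$, provided $n\ge C'd^q$. Replace $\epsilon$ by $\epsilon/5$. ∎

### 4.8. Proof of Proposition 3.10 (Bound Optimality)

For (a), let $v$ range over a $1/2$-separated set of at least $e^{cd}$ unit vectors orthogonal to $e_1,\dots,e_k$. For $0<s\le1/2$, put

$$U_v=[e_1,\dots,e_{k-1},\sqrt{1-s^2}\,e_k+sv].$$

Applying the corresponding projections to $e_k$ shows that $\mathsf d(U_v,U_{v'})\ge cs$ for $v\ne v'$. The regression functions differ by at most $Cs$ in $L^2(\gamma)$. The Kullback–Leibler divergences between the laws of the samples are therefore at most $Cns^2$. Fano's inequality [21, Theorem 2.5], with $s=c\min\{1,\sqrt{d/n}\}$, proves (a).

For (b), take $f(z)=z_1$ and $u_1=s\langle v,\Phi\rangle$. Let $v$ range over a $1/2$-separated set of at least $e^{cD}$ unit vectors in $\mathbb R^D$. The same argument applies with $s=c\min\{1,\sqrt{D/n}\}$. ∎
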